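# Sharp Sample Complexity under Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

### Nearest Neighbor versus the optimal learner

**Abstract**

We determine the sample complexity of learning deterministic labels on $[0,1]^d$ under Probabilistic Lipschitzness (PL), both for the Nearest Neighbor rule and for the best possible learner. For PL functions that are convex near zero and for small target error, our upper and lower bounds match up to absolute constants, independent of the dimension. For $\phi(\lambda)=\lambda^n$, Nearest Neighbor needs $\Theta\big((1+d/n)\,\theta_d\,\epsilon^{-1-d/n}\big)$ examples, where $\theta_d$ is the sphere packing constant of $\mathbb R^d$. The optimal sample complexity is smaller by a factor of order $2^{d/n}$. It is attained by a variant of Nearest Neighbor that does not know $\phi$.

## 1 Introduction

A niceness assumption on a learning task raises two questions: how many examples does it save, and which algorithm collects the savings? In nonparametric learning, convergence rates answer these only in part. They usually hide factors that are exponential in the dimension, so two algorithms with the same rate may need very different amounts of data.

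In this paper, we answer both questions for Probabilistic Lipschitzness (PL) with deterministic labels. PL requires that the points within distance $\lambda$ of the opposite class have mass at most $\phi(\lambda)$. On $[0,1]^d$, Urner and Ben-David [2013] proved an upper bound for the Nearest Neighbor rule (NN), and a lower bound for all learners (for expected error $\epsilon$), of

$$\frac{2}{\epsilon\delta\mathrm e}\left(\frac{\sqrt d}{\phi^{-1}(\epsilon/2)}\right)^d\qquad\text{and}\qquad\frac d{32\epsilon}\left(\frac1{\phi^{-1}(8\epsilon)}\right)^{d-1}.$$

We replace both by a single quantity. With $M(\lambda)$ denoting the packing number of the domain, let

$$H(\tau,\delta)=\inf_{\lambda>0:\ \phi(\lambda)<\tau}\ \frac{M(\lambda)+\ln(1/\delta)}{\tau-\phi(\lambda)}.$$

Our main result (Theorem 5) applies when $\phi$ is convex near zero and $\epsilon$ is small. It states that, up to absolute constants, *the sample complexity of NN is $H(\epsilon,\delta)$ and the optimal sample complexity is $H(2\epsilon,\delta)$*. The ratio of the two can be exponential in $d$.

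The closest later work is that of Hanneke et al. [2023] on average Hölder smoothness. For binary labels, their weak smoothness condition is essentially PL with $\phi$ proportional to $\lambda^\beta$, $\beta\le1$. They obtain the rate $\epsilon^{-1-d/\beta}$ up to logarithms and factors exponential in $d$. Their lower bound already uses a full-dimensional packing, so we do not claim the exponent $d$ as new. Hanneke and Kontorovich [2021] give bounds without extra logarithms for nearest neighbor rules compressed to a net, and Chaudhuri and Dasgupta [2014] give distribution-dependent bounds for $k$-NN. García and Petersen [2025] study noiseless margin conditions for regular decision boundaries. We are not aware of earlier bounds under PL that match up to dimension-free factors, or that separate NN from the optimal learner.

Several of our tools come from elsewhere. Theorem 2 is a short application of the martingale bound on the missing mass due to Maurer [2022]. Theorem 4 follows the scheme of Ehrenfeucht et al. [1989], in the form used by Urner and Ben-David [2013] and Hanneke et al. [2023]. Our algorithm borrows from Bousquet and Zhivotovskiy [2021] the idea that pricing abstention below $1/2$ gives fast rates. The main new results are Theorems 3 and 5.

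**Notation** The domain $(\mathcal X,\rho)$ is a separable metric space. A task $P$ consists of a Borel distribution on $\mathcal X$, also written $P$, and a Borel labeling $l:\mathcal X\to\{0,1\}$. A learner may use internal randomness. It outputs some $h:\mathcal X\to\{0,1\}$, with error $\mathrm{Err}_P(h)=P(h\ne l)$. NN breaks ties by any measurable rule.

The sample complexity $m[\mathcal A,\mathcal Q](\epsilon,\delta)$ is the least positive integer $m_0$ such that, for all $m\ge m_0$ and $P\in\mathcal Q$, the learner $\mathcal A$ has error at most $\epsilon$ with probability at least $1-\delta$ on $m$ i.i.d. examples. Its minimum over all learners is $m^*[\mathcal Q](\epsilon,\delta)$. A set is *$\lambda$-separated* if its pairwise distances are at least $\lambda$, and $M(\lambda)$ is the largest size of such a subset of $\mathcal X$. Throughout, $0<\delta<1/4$ and $L=\ln(1/\delta)$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

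## 2 Probabilistic Lipschitzness and packings

**Motivation** At scale $\lambda$, PL says nothing about the labels on a set of mass $\phi(\lambda)$, and the usual analysis counts this whole set as error. A coin flip would get half of it right. NN, however, can do worse than a coin (see Bleakley and Ramdas [2026] for the case of one example per class). When the error decays like $m^{-n/(n+d)}$, a factor of two in the error is worth a factor of $2^{1+d/n}$ in the sample size. Dimension-free bounds therefore require the exact coefficient of $\phi(\lambda)$.

**Definition** PL is due to Urner et al. [2011] and is closely related to a condition of Steinwart and Scovel [2007]. For deterministic labels, the definition in Urner and Ben-David [2013] takes the following form.

**Definition 1.** Let $r(x)$ be the distance from $x$ to the support of the restriction of $P$ to $\{y:l(y)\neq l(x)\}$, where the distance to the empty set is $\infty$. Let $\phi:[0,\infty)\to[0,1]$ be nondecreasing. The task $P$ is *$\phi$-Lipschitz* if $P(r<\lambda)\le\phi(\lambda)$ for all $\lambda>0$.

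We write $\mathcal Q_\phi$ for the class of these tasks, and $\mathcal Q^d_\phi$ when $\mathcal X$ is the Euclidean cube $[0,1]^d$.

**Examples** The standard PL functions are proportional, near zero, to $\lambda^n$ with $n\ge1$ or to $\mathrm e^{-1/\lambda}$. These forms cover the examples of Urner and Ben-David [2013], and all of them are convex near zero.

**Packings** Let $\theta_d$ be the supremum of the number of points per unit volume over periodic $1$-separated subsets of $\mathbb R^d$. Equivalently, $\theta_d=2^d\Delta_d/v_d$, where $\Delta_d$ is the optimal sphere packing density and $v_d$ is the volume of the unit ball. Averaging over translates of a periodic set shows that

$$\text{every box } D \text{ contains a $\lambda$-separated set of at least } \theta_d\lambda^{-d}\operatorname{vol}(D) \text{ points.}\tag{1}$$

Conversely, a $\lambda$-separated subset of the cube can be repeated with period $1+\lambda$. Hence, for the cube,

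$$\theta_d\lambda^{-d}\le M(\lambda)\le(1+\lambda)^d\,\theta_d\lambda^{-d}.\tag{2}$$

## 3 Optimal learning under Probabilistic Lipschitzness

**Upper bounds** Our upper bounds hold in every separable metric space and for every $\phi$. The first concerns NN.

**Theorem 2.** *Let $P\in\mathcal Q_\phi$ and $\lambda>0$. With probability at least $1-\delta$ over a sample $S$ of size $m$,*

$$\mathrm{Err}_P(\mathrm{NN}(S))\le\phi(\lambda)+\frac{4M(\lambda)+2\ln(1/\delta)}m.$$

*In particular, $m[\mathrm{NN},\mathcal Q_\phi](\epsilon,\delta)\le5H(\epsilon,\delta)$ for $0<\epsilon\le1$.*

To halve the first term, we stop trusting the nearest neighbor wherever both labels occur nearby. The *Hedged Nearest Neighbor* rule (HNN) with resolution $\eta>0$ takes three disjoint parts $S_1,S_2,S_3$ of the sample, each of size $k=\lfloor m/3\rfloor$.

1. Let $h=\mathrm{NN}(S_1)$. Let $s(x)$ be the larger of the distances from $x$ to the $0$-labeled and to the $1$-labeled part of $S_1$.
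2. Choose $\hat t\in[0,\infty]$ to minimize the following count, taken with multiplicities:
$$\#\{(x,y)\in S_2: s(x)<t\}+4\cdot\#\{(x,y)\in S_2:s(x)\ge t,\ h(x)\ne y\}.$$
It suffices to try $t=\infty$ and the values of $s$ on $S_2$.
3. Take a fixed countable Borel partition of $\mathcal X$ into cells of diameter less than $\eta$. Give each cell the label of the first point of $S_3$ in it, or an independent fair bit if there is none. Predict the label of the cell of $x$ if $s(x)<\hat t$, and predict $h(x)$ otherwise.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $P\in\mathcal Q_\phi$, $\lambda,\eta>0$ and $m\ge3$, with probability at least $1-\delta$,*

$$\mathrm{Err}_P(\mathrm{HNN}(S))\le\frac{\phi(\lambda)}2+\phi(\eta)+C\,\frac{M(\lambda)+\ln(1/\delta)}m.$$

The algorithm uses none of $\phi$, $\lambda$ and $\delta$. A finer resolution costs no examples, so the term $\phi(\eta)$ can be made negligible whenever $\phi$ tends to zero at zero.

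**Lower bounds** The coefficient $1/2$ cannot be improved.

**Theorem 4.** *Let $0<\lambda\le R$ and $\phi(R)=1$. Suppose that $\mathcal X$ contains a point $z$ and a $\lambda$-separated set of $N\ge1$ points, all at distance at least $R$ from $z$. If $0<\epsilon\le1/8$, $0<\alpha\le1$ and $\phi(\lambda)\ge2(1+\alpha)\epsilon$, then*

$$m^*[\mathcal Q_\phi](\epsilon,\delta)\ge\frac{\alpha N+\ln(1/\delta)}{32\epsilon}.$$

*For the cube with $d\ge2$ and $R=1$, one can take $N\ge M(\lambda)/100$.*

For comparison, if $\phi(\lambda)\le2(1-\alpha)\epsilon$ and $\phi$ tends to zero at zero, Theorem 3 shows that $O\big((M(\lambda)+L)/(\alpha\epsilon)\big)$ examples suffice. The slack $\alpha$ still leaves a gap, of order $(1+d/n)^2$ for $\phi(\lambda)=\lambda^n$. Moreover, Theorem 4 does not decide whether hedging is needed. Our main theorem settles both points.

**Theorem 5.** *Let $d\ge2$, $\phi(0)=0$ and $\phi(1)=1$. Suppose that $\phi$ is continuous and convex on $[0,a]$, where $0<a\le1/(1000d)$. Then, for all $0<\epsilon\le\phi(a)/16$ and $0<\delta<1/4$,*

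$$m[\mathrm{NN},\mathcal Q^d_\phi](\epsilon,\delta)\asymp H(\epsilon,\delta)\qquad\text{and}\qquad m^*[\mathcal Q^d_\phi](\epsilon,\delta)\asymp H(2\epsilon,\delta).$$

*The constants do not depend on $d,\phi,a,\epsilon$ or $\delta$. The second bound is attained by HNN with $\eta=m^{-2}$.*

The lower bounds rest on two constructions. First, we spread the difficult mass over about $\log_2d$ scales, which removes the slack. Second, we arrange nearly optimal packings into stars, in which many light points surround a heavier point of the opposite label. This makes NN wrong on almost all of the difficult mass. The value of $\theta_d$ is unknown in most dimensions, and the construction works whatever that value is.

**Polynomial PL functions** For power functions, the infimum defining $H$ can be evaluated.

**Corollary 6.** *Let $d\ge2$ and $\phi(\lambda)=\min\{1,\lambda^n\}$ with $n\ge1$. If $0<\epsilon\le(1000d)^{-n}/16$ and $\ln(1/\delta)\le\theta_d(2\epsilon)^{-d/n}$, then*

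$$m[\mathrm{NN},\mathcal Q_\phi^d](\epsilon,\delta)\asymp\Big(1+\frac dn\Big)\frac{\theta_d}{\epsilon^{1+d/n}},\qquad m^*[\mathcal Q^d_\phi](\epsilon,\delta)\asymp\Big(1+\frac dn\Big)\frac{\theta_d}{(2\epsilon)^{1+d/n}}.$$

Thus NN has the optimal rate, but needs order $2^{d/n}$ times as many examples as HNN in the worst case. The table compares the bounds in this regime, with $\gamma=d/n$ and absolute constants omitted. Note that $\theta_d\le2^d/v_d\le(0.49\sqrt d)^d$ for large $d$.

| $\phi(\lambda)=\lambda^n$ | Urner and Ben-David [2013] | Corollary 6 (upper and lower) |
|---|---|---|
| Nearest Neighbor | at most $\delta^{-1}2^{\gamma}d^{d/2}\epsilon^{-1-\gamma}$ | $(1+\gamma)\,\theta_d\,\epsilon^{-1-\gamma}$ |
| Best learner | at least $d\,(8\epsilon)^{-1-\gamma+1/n}$ (expected error) | $(1+\gamma)\,\theta_d\,(2\epsilon)^{-1-\gamma}$ |

## 4 Discussion

Under PL, a constant factor more data lets the best learner guarantee half the error that NN guarantees, and no less in the sense of Theorem 5. The slow nonparametric rate turns this factor of two into an exponential gap in sample size. We have not optimized the absolute constants. They are very large, so the separation we prove concerns large $d/n$.

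Theorem 5 requires convexity near zero and scales below order $1/d$. Outside that range, Theorems 2–4 still apply, but we do not have dimension-free matching bounds. It would be interesting to obtain such bounds at larger scales, where the boundary of the cube affects its packing numbers, and for non-deterministic labels.

## A Proofs

We begin with the lower bounds. They use the following standard no-free-lunch argument.

**Lemma 7.** *Fix a finitely supported marginal, a subset $T$ of its support, and the labels outside $T$. Suppose that, with probability at least $q$, the points of $T$ missed by the sample have total mass greater than $2\epsilon$. Then, for every learner, some labeling of $T$ makes its error exceed $\epsilon$ with probability at least $q/2$.*

*Proof.* Label $T$ by independent fair bits. Given the labeled sample and the learner's randomness, the labels of the missed points are still independent fair bits. Flipping all of them exchanges the correctly and the wrongly classified missed points. So, with conditional probability at least $1/2$, at least half of the missed mass is misclassified. Averaging over labelings gives the claim. □

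*Proof of Theorem 4.* Let $T$ be the separated set. Spread mass $t=2(1+\alpha)\epsilon\le4\epsilon\le1/2$ uniformly on $T$, and put the rest on $z$, with label $0$. Under every labeling, $r\ge\lambda$ on $T$ and $r(z)\ge R$. Since $t\le\phi(\lambda)$ and $\phi(R)=1$, the task is $\phi$-Lipschitz.

If $m\le\alpha N/(16\epsilon)$, the points of $T$ that are hit have expected mass at most $mt^2/N\le\alpha\epsilon$. By Markov's inequality, the missed mass exceeds $2\epsilon$ with probability at least $1/2$. If $m\le L/(16\epsilon)$, all of $T$ is missed with probability $(1-t)^m\ge\mathrm e^{-2tm}\ge\sqrt\delta$. Lemma 7 gives failure probability at least $1/4$ in the first case and at least $\sqrt\delta/2$ in the second. Both exceed $\delta$, which proves the bound.

For the cube, take $z=0$ and let

$$W=[0.45,0.55]\times[0.9,1]\times[0,1]^{d-2}.$$

Since $0.45^2+0.9^2>1$, every point of $W$ is at distance greater than $1$ from both $0$ and $e_1=(1,0,\dots,0)$. The cube is covered by $100$ translates of $W$, so $W$ contains a $\lambda$-separated set of at least $M(\lambda)/100$ points. □

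The lower bound for NN needs a geometric lemma. A *$(\lambda,K)$-star system* is a finite family of stars, each consisting of one point called its *hub* and $K$ points called its *leaves*. Different stars have disjoint sets of leaves but may share a hub. We require that

* every leaf is at distance at least $\lambda$ from every hub, and
* the distance from a leaf to its own hub is less than $2\lambda$, and strictly less than its distance to every other leaf.

Any subfamily of a star system is a star system.

**Lemma 8.** *Let $D\subset\mathbb R^d$ be a box whose $2\lambda$-neighborhood $D^+$ has volume at most $2\operatorname{vol}(D)$, and let $N=\theta_d\lambda^{-d}\operatorname{vol}(D)$. For every integer $1\le K\le\mathrm e^{d/8}$, the set $D^+$ contains a $(\lambda,K)$-star system with at least $N/(160K^3)$ stars.*

*Proof.* Let $v=v_d\lambda^d$ and $\kappa=\theta_dv_d$, so that $\operatorname{vol}(D)/v=N/\kappa$. If optimal packings are dense, we insert random hubs into one. Otherwise, a greedy packing of stars is already good enough.

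*Case $\kappa\ge40K$.* Let $\lambda'=2^{1/d}\lambda$. By (1), $D$ contains a $\lambda'$-separated set $G_0$ of at least $N/2$ points. Let $Z$ be a Poisson process of intensity $1/v$ on $D^+$. Let $G$ consist of the points of $G_0$ whose distance to $Z$ lies in $[\lambda,\lambda')$. Each point of $G_0$ belongs to $G$ with probability $\mathrm e^{-1}-\mathrm e^{-2}>1/5$. Therefore

$$\mathbb E\big[|G|-K|Z|\big]\ge\frac N{10}-\frac{2KN}\kappa\ge\frac N{20}.$$

Fix an outcome with $|G|-K|Z|\ge N/20$. Assign each point of $G$ to a nearest point of $Z$, its hub. At each hub, split the assigned points into groups of $K$, discarding fewer than $K$. This gives at least $N/(20K)$ stars. They form a star system, because leaves are at least $\lambda'$ apart and each is closer than $\lambda'$ to its hub.

*Case $\kappa<40K$.* Take a maximal subset of $\{\pm d^{-1/2}\}^d$ with pairwise inner products below $1/2$. By Hoeffding's inequality, each member has inner product at least $1/2$ with at most an $\mathrm e^{-d/8}$ fraction of $\{\pm d^{-1/2}\}^d$. By maximality, the subset has at least $\mathrm e^{d/8}$ members. So there are unit vectors $u_1,\dots,u_K$ with pairwise distances greater than $1$.

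Let $G=\{0,\lambda u_1,\dots,\lambda u_K\}$. Choose a maximal set $Z\subset D$ such that the translates $z+G$, $z\in Z$, are at mutual distance greater than $\lambda$. These translates form a star system with hubs $Z$. By maximality, $D$ is covered by the closed balls of radius $\lambda$ around the points $z+g-g'$, where $z\in Z$ and $g,g'\in G$. Hence

$$|Z|\ge\frac{\operatorname{vol}(D)}{(K+1)^2v}\ge\frac N{4K^2\kappa}\ge\frac N{160K^3}.\qquad\square$$

*Proof of the lower bounds in Theorem 5.* Let $\tau=2\epsilon$ for arbitrary learners and $\tau=\epsilon$ for NN. In both cases $\tau\le\phi(a)/8\le1/8$. Write $H=H(\tau,\delta)$, which is finite, and put $c=2^{-84}$ and $m=\lfloor cH\rfloor$. Failure with probability greater than $\delta$ at sample size $m$ implies that the sample complexity exceeds $cH$. We may assume $m\ge1$, since otherwise this conclusion is trivial.

*Step 1: scales and masses.* Every $\lambda$ with $\phi(\lambda)<\tau$ is less than $a$, so $M(\lambda)\ge2^d$. Thus $H\ge(2^d+L)/\tau$. Put $\sigma=\tau-L/H$. By the preceding bound and the definition of $H$,

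$$\sigma\ge2^d/H\qquad\text{and}\qquad\sigma-\phi(\lambda)\le M(\lambda)/H\quad\text{for all }\lambda>0.\tag{3}$$

By continuity, there is $\lambda_0\in(0,a]$ with $\phi(\lambda_0)+\phi(2^{-9/d}\lambda_0)=2\sigma$. Let $J=\lceil\log_2d\rceil\ge1$, and define

$$\lambda_j=2^{-9j/d}\lambda_0,\qquad w_j=\phi(\lambda_j)-\phi(\lambda_{j+1})\quad(0\le j<J),\qquad w_J=\phi(\lambda_J).$$

Then

$$\sum_{j=0}^Jw_j=\phi(\lambda_0)=\sigma+w_0/2\le2\sigma.\tag{4}$$

Convexity and monotonicity give $w_j\le w_0$ for $j<J$. Since $2^{-9/d}\le1-1/d$ and $\phi(0)=0$, they also give $w_0\ge\phi(\lambda_0)/d$. In particular, $w_J\le dw_0\le2^Jw_0$. Together with (3) and (4), this yields

$$w_j\le2^jw_0,\qquad\sum_{j=0}^J2^{-j}w_j\le3w_0,\qquad w_0\ge\frac{2^d}{dH}.\tag{5}$$

*Step 2: a box for each scale.* Take the box $W$ from the proof of Theorem 4. Cut consecutive slabs $W_0,\dots,W_J$ from it along the first coordinate, where $W_j$ has width $2^{-j}/20>1/(40d)$. Obtain $D_j$ by moving every face of $W_j$ inwards by $4a$. Since $a\le1/(1000d)$,

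$$\frac{\operatorname{vol}(D_j)}{\operatorname{vol}(W_j)}\ge(1-320da)(1-80a)(1-8a)^{d-2}\ge\frac12.$$

So $\operatorname{vol}(D_j)\ge2^{-j}/400$. The $2a$-neighborhood of $D_j$ lies in $W_j$, and these neighborhoods are at least $4a$ apart.

By (2) and (3), $w_0/2=\sigma-\phi(\lambda_1)\le2\theta_d\lambda_1^{-d}/H$. That is, $\theta_d\lambda_0^{-d}\ge2^{-11}Hw_0$. Using (5), we get

$$N_j:=\theta_d\lambda_j^{-d}\operatorname{vol}(D_j)\ge2^{8j-20}Hw_0\ge2^{7j-20}Hw_j.\tag{6}$$

*Step 3: the form of the tasks.* Both constructions have the following parts.

* *Level $j$*, for $0\le j\le J$, is a finite set within distance $2a$ of $D_j$. It has total mass at most $w_j$, and its differently labeled points are at least $\lambda_j$ apart.
* The point $e_1$ has mass $p=2L/H\le1/4$.
* The origin has label $0$ and the remaining mass, which by (4) is at least $1-2\sigma-p=1-2\tau\ge3/4$.

Every such task is $\phi$-Lipschitz. Indeed, $r\ge\lambda_j$ on level $j$, and $r\ge1$ at $0$ and $e_1$. For $\lambda\le1$, it follows that $P(r<\lambda)\le\sum_{j:\lambda_j<\lambda}w_j$. This sum is either empty or telescopes to $\phi(\lambda_i)$ for some $\lambda_i<\lambda$. For $\lambda>1$, we have $\phi(\lambda)=1$.

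Let $F$ be the event that the sample misses $e_1$. Then

$$\Pr[F]=(1-p)^m\ge\mathrm e^{-2pm}\ge\mathrm e^{-4cL}\ge\delta^{1/4}.\tag{7}$$

Given $F$, the sample is i.i.d., with all other masses multiplied by $1/(1-p)\in[1,2]$. So any other point of mass $u$ is hit with conditional probability at most $2mu$, and missed with conditional probability at most $\mathrm e^{-mu}$.

*Step 4: arbitrary learners.* Here $\tau=2\epsilon$. By (1), we can spread $w_j$ uniformly on a $\lambda_j$-separated subset of $D_j$ with at least $N_j$ points. Let $T$ consist of these levels and $e_1$. Every labeling of $T$ fits Step 3. Given $F$, by (5) and (6), the points of $T$ that are hit have expected mass at most

$$\sum_j\frac{2mw_j^2}{N_j}\le2^{21}c\sum_j2^{-7j}w_j\le\frac{w_0}8.$$

With conditional probability at least $3/4$, this mass is less than $w_0/2$. By (4), the missed mass of $T$ then exceeds $\sigma+p>\tau=2\epsilon$. By (7) and Lemma 7, every learner fails on some labeling with probability at least $\frac38\delta^{1/4}$. This exceeds $\delta$, because $\delta^{3/4}<4^{-3/4}<3/8$. Hence $m^*[\mathcal Q^d_\phi](\epsilon,\delta)\ge cH(2\epsilon,\delta)$.

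*Step 5: NN for $d\ge400$.* Here $\tau=\epsilon$. Let $q_j=2^{j+8}$ and $K_j=q_j^3$. Then $q_j\le512d$, so $K_j\le(512d)^3\le\mathrm e^{d/8}$. By (6),

$$160\,q_j^7\,mw_j\le2^{7j+64}cHw_j\le N_j,\qquad\text{that is,}\qquad\frac{mw_j}{q_j^2}\le\frac{N_j}{160K_j^3}.$$

By Step 2, Lemma 8 applies to $D_j$ and $\lambda_j$. It provides a $(\lambda_j,K_j)$-star system with $\lfloor mw_j/q_j^2\rfloor$ stars, which we take as level $j$.

Give each star mass $q_j^2/m$. Of this, $q_j/m$ goes to its hub (masses add at a shared hub), and the rest is divided equally among its leaves. Each leaf then has mass at most $1/(q_jm)$. Label the hubs $0$, and label the leaves and $e_1$ by $1$. This task fits Step 3.

The hub of a leaf is strictly closer to it than every other support point with label $1$. So NN misclassifies a leaf whenever the leaf is missed and its hub is hit. Let $\Lambda\ge0$ be $\sum_jw_j$ minus the mass of the misclassified leaves. Level $j$ contributes to $\mathbb E[\Lambda\mid F]$ at most

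* $q_j^2/m$ from rounding the number of stars,
* $w_j/q_j$ from the mass of the hubs,
* $2w_j/q_j$ from leaves that are hit, and
* $\mathrm e^{-q_j}w_j\le w_j/q_j$ from leaves whose hub is missed.

Since $m\ge cH/2$, (5) gives $mw_0\ge2^{d-85}/d\ge2^{23}d^2$. Using (5) again,

$$\mathbb E[\Lambda\mid F]\le\sum_j\Big(\frac{q_j^2}m+\frac{4w_j}{q_j}\Big)\le\frac{2^{19}d^2}m+\frac{12w_0}{256}\le\frac{w_0}8.$$

Thus $\Pr[\Lambda\ge w_0/2\mid F]\le1/4$. The origin is missed with conditional probability at most $1/4$. On $F$, if the origin is hit, it is the unique nearest sample point to $e_1$, and $e_1$ is misclassified. So, by (4), with conditional probability at least $1/2$ the error exceeds $\sigma+p>\epsilon$. By (7), NN fails with probability at least $\frac12\delta^{1/4}>\delta$.

*Step 6: NN for $d<400$.* Splitting the cube into $2^d$ cubes of half the side length gives $M(\lambda/2)\le2^dM(\lambda)$. If $\phi(\lambda)<2\epsilon$, then $\lambda<a$, and convexity gives $\epsilon-\phi(\lambda/2)\ge(2\epsilon-\phi(\lambda))/2$. Hence

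$$H(\epsilon,\delta)\le2^{d+1}H(2\epsilon,\delta)\le2^{400}H(2\epsilon,\delta),$$

and the bound for NN follows from Step 4. □

The upper bounds use two lemmas. The first is a version of the martingale argument of Maurer [2022].

**Lemma 9.** *For an i.i.d. sample $X_1,\dots,X_k$, let $U$ be the set of points $x$ that have no sample point of label $l(x)$ at distance less than $\lambda$. With probability at least $1-\delta$, we have $P(U)\le(4M(\lambda)+2\ln(1/\delta))/k$.*

*Proof.* Define $U_i$ in the same way from the first $i$ points, so that $\mathcal X=U_0\supseteq\dots\supseteq U_k=U$. Let $\xi_i=\mathbf 1[X_i\in U_{i-1}]$. For each label, the points $X_i$ of that label with $\xi_i=1$ are $\lambda$-separated. So $\sum_i\xi_i\le2M(\lambda)$. Also,

$$\mathbb E[\mathrm e^{-\xi_i}\mid X_1,\dots,X_{i-1}]=1-(1-\mathrm e^{-1})P(U_{i-1})\le\mathrm e^{-P(U_{i-1})/2}.$$

It follows that $\mathbb E\exp\big(\sum_i(P(U_{i-1})/2-\xi_i)\big)\le1$, and so $\mathbb E\,\mathrm e^{kP(U)/2}\le\mathrm e^{2M(\lambda)}$. Markov's inequality gives the claim. □

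**Lemma 10.** *Let $V\subseteq\mathcal X$ and $s:\mathcal X\to[0,\infty]$ be measurable. Let $\mathcal I$ be the family of sets $V\cap\{s<t\}$, or the family of sets $V\cap\{s\ge t\}$, for $t\in[0,\infty]$. Let $\hat P$ be the empirical measure of $k$ i.i.d. points. With probability at least $1-\delta$, all $I\in\mathcal I$ satisfy*

$$|\hat P(I)-P(I)|\le\frac{P(I)}4+\frac{2+5\ln(82/\delta)}k.$$

*Proof.* For each integer $i\ge0$, let $I_i^+$ be the union of the members with $kP(I)\le i$, and let $I_i^-$ be the intersection of the members with $kP(I)\ge i$, whenever such members exist. Each of these sets is the limit of a monotone sequence of such members, so $kP(I_i^+)\le i$ and $kP(I_i^-)\ge i$.

A binomial variable $Y$ with mean $\nu$ satisfies $\mathbb E\,\mathrm e^{uY}\le\exp(\nu(\mathrm e^u-1))$. Taking $u=\pm1/5$ shows that each of the events

$$k\hat P(I_i^+)\ge5i/4+x\qquad\text{and}\qquad k\hat P(I_i^-)\le3i/4-x$$

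has probability at most $\mathrm e^{-i/40-x/5}$. For $x=5\ln(82/\delta)$, these probabilities sum to at most $\delta$. If none of the events occurs, the claim follows from $I^-_{\lfloor kP(I)\rfloor}\subseteq I\subseteq I^+_{\lceil kP(I)\rceil}$. □

By separability, almost surely every sample point lies in the support of its own class. Therefore, almost surely,

$$\rho(x,X_i)\ge r(x)\quad\text{for all $x$ and $i$ with } l(X_i)\ne l(x).\tag{8}$$

*Proof of Theorem 2.* By (8), NN is correct at every $x\notin U$ with $r(x)\ge\lambda$. So its error is at most $\phi(\lambda)+P(U)$, and Lemma 9 gives the first claim. Every $m>4H(\epsilon,\delta)$ therefore suffices for error $\epsilon$. Since $H(\epsilon,\delta)\ge1$, the second claim follows. □

*Proof of Theorem 3.* We use six events, each failing with probability at most $\delta/6$. The first is the event of Lemma 9 for $S_1$, on which $P(U)\le(4M(\lambda)+2\ln(6/\delta))/k$. Let $E=\{h\ne l\}$ and

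$$\Gamma(t)=\tfrac12P(s<t)+P(E\cap\{s\ge t\}).$$

By (8), $\{s<\lambda\}\subseteq\{r<\lambda\}$. If $x\in E$, then $s(x)$ is the distance from $x$ to the points of its own label in $S_1$. So $E\cap\{s\ge\lambda\}\subseteq U$, and

$$\Gamma(\lambda)\le\phi(\lambda)/2+P(U).\tag{9}$$

*The threshold.* Condition on $S_1$. Apply Lemma 10 to $S_2$ and to four families indexed by $t$: the sets $\{t\le s<\lambda\}$, the sets $\{\lambda\le s<t\}$, and the intersections of each kind with $E$. Write $\zeta=(2+5\ln(492/\delta))/k$.

Suppose $\hat t\le\lambda$, and let $I=\{\hat t\le s<\lambda\}$. The choice of $\hat t$ gives $4\hat P(I\cap E)\le\hat P(I)$. So $3P(I\cap E)\le\frac54P(I)+5\zeta$, and

$$\Gamma(\hat t)-\Gamma(\lambda)=P(I\cap E)-\tfrac12P(I)\le2\zeta.$$

Suppose instead $\hat t>\lambda$, and let $I=\{\lambda\le s<\hat t\}$. Now $\hat P(I)\le4\hat P(I\cap E)$, so $\frac34P(I)\le5P(I\cap E)+5\zeta$. Since $I\cap E\subseteq U$,

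$$\Gamma(\hat t)-\Gamma(\lambda)=\tfrac12P(I)-P(I\cap E)\le3P(U)+4\zeta.$$

In both cases, (9) yields

$$\Gamma(\hat t)\le\phi(\lambda)/2+4P(U)+4\zeta.\tag{10}$$

*The hedged region.* Condition on $S_1$ and $S_2$, and let $A=\{s<\hat t\}$. Call a cell *mixed* if both labels have positive mass in it. All points of a mixed cell have $r<\eta$, so the mixed cells have total mass at most $\phi(\eta)$.

Let $B$ range over the other cells of positive mass, let $u_B=P(B\cap A)$, and let $Y$ be the misclassified mass in $A\cap\bigcup B$. If $S_3$ hits $B$, then almost surely $B$ contributes nothing to $Y$. Otherwise it contributes $0$ or $u_B$, according to an independent fair bit. Any finite family of cells is missed with probability at most $\exp(-k\sum u_B)$, the sum being over that family. Expanding the product below, whose terms are nonnegative, therefore gives

$$\mathbb E\,\mathrm e^{kY}=\mathbb E\prod_B\Big(1+\frac{\mathrm e^{ku_B}-1}2\,\mathbf 1[S_3\text{ misses }B]\Big)\le\prod_B\Big(1+\frac{1-\mathrm e^{-ku_B}}2\Big)\le\mathrm e^{kP(A)/2}.$$

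So $Y\le P(A)/2+\ln(6/\delta)/k$ with probability at least $1-\delta/6$. The error of HNN is then at most $\Gamma(\hat t)+\phi(\eta)+\ln(6/\delta)/k$. Combining this with (10), the bound on $P(U)$ and $k\ge m/5$ proves the theorem. □

*Proof of the upper bounds in Theorem 5.* The bound for NN is Theorem 2. For HNN, let $m>2(C+1)H(2\epsilon,\delta)$, with $C$ from Theorem 3. There is $\lambda$ with $\phi(\lambda)<2\epsilon$ and

$$m\,(2\epsilon-\phi(\lambda))\ge2(C+1)(M(\lambda)+L).$$

Then $\lambda<a$ and $m\ge M(\lambda)\ge1/\lambda$. By convexity, $\phi(m^{-2})\le\phi(\lambda/m)\le1/m$. With probability at least $1-\delta$, Theorem 3 now bounds the error by $\phi(\lambda)/2+(C+1)(M(\lambda)+L)/m\le\epsilon$. □

*Proof of Corollary 6.* Apply Theorem 5 with $a=1/(1000d)$. Let $\gamma=d/n$ and $\tau\in\{\epsilon,2\epsilon\}$. Whenever $\lambda^n<\tau$, (2) and the assumption on $\delta$ give $\theta_d\lambda^{-d}\le M(\lambda)+L\le3\theta_d\lambda^{-d}$. Substituting $\lambda^n=\tau x$, we get

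$$H(\tau,\delta)\asymp\frac{\theta_d\,\tau^{-1-\gamma}}{\max_{0<x<1}x^\gamma(1-x)}.$$

The maximum equals $\frac1{1+\gamma}\big(\frac\gamma{1+\gamma}\big)^\gamma$, which lies between $\frac1{\mathrm e(1+\gamma)}$ and $\frac1{1+\gamma}$. □
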